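# Predictive Complexity along One Generic Coin Determines a Curved Mixable Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan, Vovk, and Vyugin recover a game from its predictive complexity by using Bernoulli distributions with all biases $p$. We show that, for computable mixable binary games satisfying a curvature condition, one bias is enough. There is a comeagre set of biases $p$ with the following property. If two games have different sets of superpredictions and the generalized entropy of one of them is curved at $p$ (for example, has a continuous negative second derivative), then along almost every Bernoulli sequence with bias $p$ their complexities infinitely often differ by at least a constant times $\ln\ln n$. This order is exact: for every $p$, if the entropies coincide and are three times continuously differentiable near $p$, the difference is almost surely $O(\ln\ln n)$. The construction also shows that Solomonoff's predictor almost surely diverges on a coin of generic bias.

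## 1 Introduction

Predictive complexity [VW98] measures how hard it is to predict the bits of a string on-line when errors are charged by a given loss function. Kalnishkan, Vovk, and Vyugin [KVV04] proved that the complexity remembers the loss function. If the complexities of two games differ by $o(n)$ on strings of length $n$, the games have the same set of superpredictions. Their proof tosses a coin with bias $p$ and observes that the complexity per bit tends to the generalized entropy $H(p)$. Each coin yields one number, and the Legendre transformation assembles these numbers into the game.

We ask how much can be learnt from a single coin. One would expect to see only the behaviour of $H$ near $p$, since a good predictor soon estimates the bias and has no further use for predictions suited to other biases. Take the square-loss game and its version with predictions confined to $[1/4,3/4]$. If $p\in(1/4,3/4)$ is computable, or is chosen uniformly at random, their complexities almost surely stay a bounded distance apart.

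For a generic $p$, in the sense of Baire category, this expectation is wrong. Consider computable mixable games whose entropies are curved at $p$; the logarithmic and square-loss games are curved everywhere. We prove that two such games have the same superpredictions as soon as their complexities agree to within $o(\ln\ln n)$ on the prefixes of one typical sequence of tosses (Theorem 4). No smoothness is assumed, and the same $p$ serves all the games.

We also show that this is as far as one can go. If two entropies coincide and are three times continuously differentiable near $p$, the complexities almost surely agree to within $O(\ln\ln n)$, whatever $p$ is (Theorem 10). For such smooth games and a generic coin, the difference of two complexities is therefore bounded, or linear, or has fluctuations of exact order $\ln\ln n$ (Corollary 12).

The reason is that, along a generic coin, predictive complexity keeps *restarting*. At certain moments it can be made to follow any continuation of length about $\ln\ln n$ almost as cheaply as if no data had been seen. These moments are so numerous that some of them are followed by stretches typical of a different coin. Such stretches reveal the rest of the game.

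Bernoulli distributions were used to compare predictive complexities in [Kal99], and the convergence theorem of [KVV04] was extended to stationary ergodic sources, for a class of games, in [GN12]. These results concern the linear term. Vovk [Vov15] compares complexities with the losses of a computable prediction algorithm. Our Lemma 2 and Proposition 11 are essentially his argument and are included for completeness. For the logarithmic game, the cost of learning a Bernoulli parameter was studied in [Ris84, Vov97], and the counting argument in Theorem 10 follows Rissanen's idea. Lemma 9 is a recursive strategy played against an enumeration, a method used by Gács [Gác83] and, in on-line settings, by Muchnik [Muc09] and Bauwens [Bau14].

Restarts have a consequence for Solomonoff's predictor. It converges almost surely if $p$ is computable [Sol78], and its large errors are rare for every $p$ [Hut07]. Hutter and Muchnik [HM07] showed that convergence may fail on an individual Martin-Löf random sequence, but such sequences form a null set. We show that for a generic $p$ convergence fails with probability one (Corollary 7).

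## 2 Preliminaries

### 2.1 Games and Complexities

We use the framework of [KVV04]. Let $\mathbb B=\{0,1\}$. Bold letters stand for binary strings, $\Lambda$ is the empty string, and $\sharp_b\boldsymbol x$ counts the occurrences of $b$ in $\boldsymbol x$.

A *game* $\mathfrak G$ is given by a compact space $\Gamma$ of predictions and a continuous loss function $\lambda:\mathbb B\times\Gamma\to\mathbb R\cup\{+\infty\}$. Its set of *superpredictions* $S$ consists of the pairs $s=(s_0,s_1)$ that dominate $(\lambda(0,\gamma),\lambda(1,\gamma))$ for some $\gamma\in\Gamma$. We assume the regularity conditions of [KVV04], under which $S$ is the closure of its non-empty finite part. The game is *mixable* if, for some $\eta>0$, the image of $S$ under $(s_0,s_1)\mapsto(e^{-\eta s_0},e^{-\eta s_1})$ is convex.

Call a real-valued function $L$ on strings a *plan* if $L(\Lambda)=0$ and all its increments $(L(\boldsymbol x0)-L(\boldsymbol x),\,L(\boldsymbol x1)-L(\boldsymbol x))$ belong to $S$. Plans need not be computable. By mixability, if $L_1,\dots,L_m$ are plans, then

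$$-\frac1\eta\ln\Big(\frac1m\sum_i e^{-\eta L_i}\Big)\ \le\ \min_i L_i+\frac{\ln m}{\eta} \tag{1}$$

and the left-hand side is a plan.

A *superloss process* is defined in the same way as a plan, except that it may take the value $+\infty$ and must be semicomputable from above. *Predictive complexity* $\mathcal K$ is a superloss process that is least up to an additive constant. It is finite, and so it is a plan.

**Proposition 1 ([VW98]; see [KVV04], Section 2.3)** *A computable mixable game has predictive complexity $\mathcal K$. For every effective sequence $L_1,L_2,\dots$ of superloss processes, $\mathcal K\le L_i+O(\ln(i+1))$ uniformly on all strings.*

**From now on all games are regular, mixable, and computable.** Computability is used only through Proposition 1 and the computability of the function $H$ defined below.

### 2.2 Entropy and Its Tangents

For $s\in\mathbb R^2$ put
$$s[q]=(1-q)s_0+qs_1,\qquad s(\boldsymbol x)=s_0\,\sharp_0\boldsymbol x+s_1\,\sharp_1\boldsymbol x .$$
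The *generalized entropy* is the concave function $H(q)=\inf_{s\in S\cap\mathbb R^2}s[q]$. We write $h(q)$ for binary Shannon entropy, $\operatorname{Ent}$ for the Shannon entropy of a random variable, and $\operatorname{KL}$ for Kullback–Leibler divergence, all with natural logarithms. The Bernoulli measure with bias $p$ is $P_p$, and $\xi^n$ denotes the first $n$ bits of a random sequence $\xi$.

We need two facts from [KVV04]. The first is Theorem 2 of that paper: for $p\in(0,1)$,
$$\mathcal K(\xi^n)/n\to H(p)\qquad P_p\text{-a.s.} \tag{2}$$
The second is Legendre duality (Lemma 7 and Propositions 8 and 11 there): for $s\in\mathbb R^2$,
$$s\in S\iff s[q]\ge H(q)\ \text{ for all } q\in(0,1). \tag{3}$$
Thus $H$ determines $S$. We fix one version of $\mathcal K$ for each $S$, so that there are only countably many triples $(S,H,\mathcal K)$.

**Lemma 2 (cf. [Vov15])** *(i) The function $H$ is differentiable on $(0,1)$, and $h/\eta-H$ is concave. The pair $s^q$ for which $s^q[\cdot]$ is the tangent to $H$ at $q$ belongs to $S$.*

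*(ii) Let $P$ be a probability measure with conditional probabilities $q(\boldsymbol x)=P(1\mid\boldsymbol x)\in(0,1)$, and let $L_P$ be the plan with increments $s^{q(\boldsymbol x)}$. For every $t>0$,*
$$P\big(\exists n:\ \mathcal K(\xi^n)<L_P(\xi^n)-t\big)\le e^{-\eta t}.$$

PROOF. Let $s^q$ minimize $s[q]$ over $S$; a minimizer exists by compactness and is finite. For finite $s\in S$ and $\theta\in[0,1]$, the point with coordinates $-\eta^{-1}\ln\big((1-\theta)e^{-\eta s^q_b}+\theta e^{-\eta s_b}\big)$ is in $S$. Its $q$-average is least at $\theta=0$. Differentiating there, we obtain
$$(1-q)e^{\eta(s^q_0-s_0)}+qe^{\eta(s^q_1-s_1)}\le1. \tag{4}$$
Taking $s=s^r$ and applying Jensen's inequality gives
$$0\le s^q[r]-H(r)\le \operatorname{KL}(r\|q)/\eta .$$
Hence $s^q[\cdot]$ is the tangent at $q$. Since $h(r)+\operatorname{KL}(r\|q)$ is affine in $r$, the function $h/\eta-H$ lies below each of its tangents. This proves (i).

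By (4), $e^{\eta(L_P-\mathcal K)}$ is a non-negative $P$-supermartingale starting at 1. The maximal inequality gives (ii). □

Since $H$ is concave, differentiable, and computable, $H'$ is continuous and computable. So is the map $q\mapsto s^q$.

For $J=[a,b]\subset(0,1)$ define the *mean curvature*
$$g(J)=\frac{H'(a)-H'(b)}{b-a}.$$
By Lemma 2, $0\le g(J)\le 1/(\eta\delta(1-\delta))$ whenever $J\subseteq[\delta,1-\delta]$. A game is *curved at $p$* if there is $\gamma>0$ such that every neighbourhood of $p$ contains an interval $J$ with $g(J)>\gamma$. If $H''$ exists and is continuous near $p$, this just means $H''(p)<0$.

### 2.3 From Plans to Upper Bounds

To bound $\mathcal K$ from above it is enough to enumerate the bound. The plan that achieves it does not have to be found effectively.

**Lemma 3** *Let $N_i$ be a computable sequence, and let $F_i:\mathbb B^{\le N_i}\to\mathbb R\cup\{+\infty\}$ be uniformly semicomputable from above. If each $F_i$ is bounded below by some plan, then $\mathcal K\le F_i+O(\ln(i+1))$ on $\mathbb B^{\le N_i}$.*

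PROOF. Take an integer $C\ge(\ln2)/\eta$ with $(C,C)\in S$. By (1), the finite function $F'(\boldsymbol x)=\min(F_i(\boldsymbol x),C|\boldsymbol x|)+C$ is bounded below by a plan $L$. Put $V=F'$ on strings of length $N_i$. On shorter strings put
$$V(\boldsymbol x)=\min\Big\{F'(\boldsymbol x),\ \inf_{q\in\mathbb Q\cap(0,1)}\big((1-q)V(\boldsymbol x0)+qV(\boldsymbol x1)-H(q)\big)\Big\}.$$
This function is semicomputable from above uniformly in $i$. By (3) and backward induction, $L\le V\le F'$ and the increments of $V$ lie in $S$. Lower $V(\Lambda)$ to $0$ and continue $V$ beyond length $N_i$ with increments $(C,C)$. Proposition 1 applies to the resulting processes. □

## 3 Reconstruction from One Coin

A subset of $(0,1)$ is *comeagre* if its complement is a countable union of nowhere dense sets. Such a set has uncountably many points in every interval.

**Theorem 4** *There is a comeagre set $\mathcal P\subseteq(0,1)$ with the following property. Let $p\in\mathcal P$, and let games $\mathfrak G_1,\mathfrak G_2$ have complexities $\mathcal K^1,\mathcal K^2$ and sets of superpredictions $S_1\ne S_2$. If $\mathfrak G_1$ is curved at $p$, then*
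$$\limsup_{n\to\infty}\frac{|\mathcal K^1(\xi^n)-\mathcal K^2(\xi^n)|}{\ln\ln n}>0\qquad P_p\text{-a.s.}$$

PROOF. Call a string $\boldsymbol x$ an *$\ell$-restart* for a game if
$$\mathcal K(\boldsymbol{xw})\le\mathcal K(\boldsymbol x)+\mathcal K(\boldsymbol w)+\sqrt\ell\qquad\text{for all }\boldsymbol w\in\mathbb B^\ell .$$
For an integer $\tau\ge2$, call $p$ *$(\tau,\ell)$-rich* if there are $\tau^\ell$ times $t\ge\ell$, any two at least $\ell$ apart, each of which satisfies
$$\ln\ln(t+\ell)\le50\,\ell\ln\tau,\qquad P_p(\xi^t\text{ is not an $\ell$-restart})<\ell^{-1/3}.$$
The following proposition is the main step. We prove it in Section 4.

**Proposition 5** *For every game and all rational $\gamma>0$ and $\delta\in(0,1/2)$ there is an integer $\tau\ge\delta^{-2}$ such that every interval $I\subseteq[\delta,1-\delta]$ with $g(I)>\gamma$ contains a $(\tau,\ell)$-rich point for all sufficiently large $\ell$.*

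The probabilities in the definition of richness are polynomials in $p$. So, for a fixed game and fixed $\gamma,\delta,j$, the set $U_j$ of points that are $(\tau,\ell)$-rich for some $\ell\ge j$ is open. Obtain $\mathcal P$ by deleting from $(0,1)$ the boundaries of the following sets:

- the sets $U_j$, for all games and all $\gamma,\delta,j$;
- the sets $\{H_1=H_2\}$, for all pairs of games;
- the sets $\{H''=0\}$, for all games with $H''$ continuous on $(0,1)$.

These countably many sets are open or closed, so their boundaries are nowhere dense. Hence $\mathcal P$ is comeagre.

**Lemma 6** *Let a game be curved at $p\in\mathcal P$. There is $c>0$ such that, for every choice of strings $\boldsymbol w(\boldsymbol x,\ell)\in\mathbb B^\ell$, the following holds $P_p$-a.s. For infinitely many $\ell$ there is $n\ge\ell$ such that $\ell\ge c\ln\ln(n+\ell)$, the prefix $\xi^n$ is an $\ell$-restart, and the next $\ell$ bits of $\xi$ are $\boldsymbol w(\xi^n,\ell)$.*

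PROOF of Lemma 6. Choose a rational $\gamma$ as in the definition of a curved game and a rational $\delta$ with $p\in(\delta,1-\delta)$. By Proposition 5, $p$ is in the closure of every $U_j$, and therefore in every $U_j$. Thus $p$ is $(\tau,\ell)$-rich for infinitely many $\ell$.

Fix such an $\ell$. By Markov's inequality, at least half of the $\tau^\ell$ times give restarts, except with probability $2\ell^{-1/3}$. Whether time $t$ gives a restart is determined by $\xi^t$. Given $\xi^t$, the prescribed string comes next with probability at least $\delta^\ell$, and it ends by the next of our times. So the probability of having at least $\tau^\ell/2$ restarts, none followed by its prescribed string, is at most
$$(1-\delta^\ell)^{\tau^\ell/2}\le\exp(-\delta^{-\ell}/2).$$
Take $c=1/(50\ln\tau)$. The probability that a suitable $n$ exists tends to 1 along a sequence of values of $\ell$, so almost surely this happens for infinitely many $\ell$. □

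We return to the theorem. If $H_1(p)\ne H_2(p)$, it follows from (2). Otherwise $H_1$ and $H_2$ coincide near $p$, by the choice of $\mathcal P$, and both games are curved at $p$. Since $S_1\neq S_2$, after possibly exchanging the games we have $d=H_2(r)-H_1(r)>0$ for some rational $r\in(0,1)$.

Let $\boldsymbol w\in\mathbb B^\ell$ have distribution $P_r$. Comparing $\mathcal K^1$ with the computable plan given by the tangent to $H_1$ at $r$, we get $\mathbf E\,\mathcal K^1(\boldsymbol w)\le\ell H_1(r)+O(1)$. By (3), $\mathbf E\,\mathcal K^2(\boldsymbol{xw})-\mathcal K^2(\boldsymbol x)\ge\ell H_2(r)$ for every $\boldsymbol x$. Hence there is a string $\boldsymbol w=\boldsymbol w(\boldsymbol x,\ell)$ with
$$\mathcal K^2(\boldsymbol{xw})-\mathcal K^2(\boldsymbol x)\ge\mathcal K^1(\boldsymbol w)+d\ell-O(1).$$
If $\boldsymbol x$ is an $\ell$-restart for $\mathfrak G_1$, the difference $\mathcal K^2-\mathcal K^1$ grows by at least $d\ell-\sqrt\ell-O(1)$ between $\boldsymbol x$ and $\boldsymbol{xw}$. For large $\ell$ its absolute value is at least $d\ell/3$ at one of these two strings. By Lemma 6 the upper limit in the theorem is almost surely at least $cd/3$. □

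Let $M$ be any version of Levin's a priori semimeasure. Solomonoff's predictor assigns the weight $M(\boldsymbol xb)/M(\boldsymbol x)$ to the bit $b$ after seeing $\boldsymbol x$.

**Corollary 7** *For every $p\in\mathcal P$ and both $b\in\mathbb B$,*
$$\limsup_{n\to\infty}\frac{M(\xi^nb)}{M(\xi^n)}=1\qquad P_p\text{-a.s.}$$

PROOF. The logarithmic game is curved everywhere, and its complexity is $-\log_2M+O(1)$ (see [VW98]). Apply Lemma 6 with $\boldsymbol w=b^\ell$, whose complexity is bounded. Almost surely, for infinitely many $\ell$, there is a prefix $\xi^nb^\ell$ of $\xi$ with $n\ge \ell$ and
$$M(\xi^nb^\ell)/M(\xi^n)\ge2^{-\sqrt\ell-O(1)}.$$
The left-hand side is a product of $\ell$ of the ratios in question. One of them is at least $2^{-O(1/\sqrt\ell)}$, and none exceeds 1. □

## 4 Construction of Restarts

This section proves Proposition 5. Fix the game, $\gamma$, and $\delta$. Let $\mathcal T_Z$ be the tree with levels $0,\dots,Z$ in which every non-leaf node has $Z$ children.

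The first lemma finds a tree of intervals on each of which the game is very close to a shifted multiple of the logarithmic game. The multiple is the same throughout the tree.

**Lemma 8** *There are constants $0<\kappa_0<\kappa_1$, depending only on the game, $\gamma$, and $\delta$, with the following property. Let $I\subseteq[\delta,1-\delta]$ and $g(I)>\gamma$. From every sufficiently large $Z$ one can compute rationals $\kappa\in(\kappa_0,\kappa_1)$ and $\Delta_0\in(e^{-Z^{22}},Z^{-20}]$ and, for each $v\in\mathcal T_Z$, a rational interval $J_v\subseteq I$ with midpoint $q_v$ and a pair $a_v\in\mathbb Q^2$, so that the following holds for $v$ at level $i$.*

*(a) The length of $J_v$ is $\Delta_i=Z^{-10i}\Delta_0$. The intervals of the children of $v$ lie in $J_v$. Their midpoints are at least $Z^{-3}\Delta_i$ apart and belong to the* core *of $J_v$, that is, the set of its points at distance at least $Z^{-3}\Delta_i/2$ from both ends.*

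*(b) For $q\in J_v$ we have $0<\kappa h(q)+a_v[q]-H(q)<Z^{-19}\Delta_i^2$.*

*(c) For $q$ in the core of $J_v$, the pair $\sigma_v^q=a_v+\kappa\,(-\ln(1-q),-\ln q)$ belongs to $S$.*

The proof is in Appendix A.

The second lemma is combinatorial. A *semimeasure* on $\mathcal T_Z$ is a non-negative function that is at most 1 at the root and, at every non-leaf node, is at least the sum of its values at the children.

**Lemma 9** *Let $D\ge1$ and $T\ge2D+2$ be integers, $Z=2T^2$, and $u_i=4T^{-i-1}$. There is an algorithm which, given $D$, $T$, and an enumeration from below of a semimeasure $\mu$ on $\mathcal T_Z$, enumerates a set of* marked *nodes. This set contains the root, is closed under taking parents, and has the following properties.*

*(i) The marked nodes can be given weights $A(v)$, the weight of the root being at most 4, so that every marked $v$ at level $i$ satisfies one of*
$$A(v)=2Du_i\ \text{ and }\ W(v)\le2u_i, \tag{5}$$
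$$A(v)=\max\{W(v),(T-1)u_i\}. \tag{6}$$
*Here $W(v)$ is the total weight of the marked children of $v$.*

*(ii) Some branch contains $T$ marked nodes $v$, other than the root, such that $\mu(v)\le2Du_i$, where $i$ is the level of $v$.*

The proof is in Appendix B.

Both (5) and (6) will let us prepare for a restart at $v$. In case (5) we pay for it by a constant factor in the weight. In case (6) the weight is so large that no extra payment is needed. Part (ii) will show that, at many nodes, $\mathcal K$ does hardly better than our plan and so must be ready for a restart too.

PROOF of Proposition 5. Choose an integer $D$ with $\kappa_0\ln D\ge(\ln2)/\eta$. The coordinates of superpredictions are bounded below, and $\sigma_v^{q_v}[q_v]\le H(q_v)+1$ with $q_v\in[\delta,1-\delta]$. So the coordinates of $\sigma_v^{q_v}$ are bounded above, and there is $C_0>0$, depending only on the game and $\delta$, such that
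$$\sigma_v^{q_v}(\boldsymbol w)\le\mathcal K(\boldsymbol w)+C_0|\boldsymbol w|. \tag{7}$$
Choose an integer $\tau\ge\delta^{-2}$ with $\kappa_0\ln(\tau-1)\ge C_0$. Note that $\tau$ does not depend on $I$.

Now fix $I$; the constants below may depend on it. For large $\ell$ put $T=\tau^\ell$ and $Z=2T^2$, and take the tree of Lemma 8. Let
$$n_i=\lceil Z^{10}\Delta_i^{-2}\rceil,\qquad t_0=0,\qquad t_{i+1}=t_i+\ell+n_i .$$
Then $\ln(t_Z+\ell)=O(Z^{22})$, so $\ln\ln(t_Z+\ell)\le50\,\ell\ln\tau$ for large $\ell$.

To a node $v$ at level $i$ we attach a distribution $Q_v$ and a function $B_v$ on $\mathbb B^{t_i}$. At the root they take the values $1$ and $0$ on $\Lambda$. For a child $c$ of $v$ and strings $\boldsymbol x\in\mathbb B^{t_i}$, $\boldsymbol w\in\mathbb B^\ell$, $\boldsymbol y\in\mathbb B^{n_i}$, put
$$Q_c(\boldsymbol{xwy})=Q_v(\boldsymbol x)P_{q_v}(\boldsymbol w)P_{q_c}(\boldsymbol y),\qquad B_c(\boldsymbol{xwy})=B_v(\boldsymbol x)+\sigma_v^{q_v}(\boldsymbol w)+\sigma_v^{q_c}(\boldsymbol y).$$
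Note that $\sigma_v^q(\boldsymbol y)=a_v(\boldsymbol y)-\kappa\ln P_q(\boldsymbol y)$.

We say that $\Lambda$ *points to* the root. If $\boldsymbol x$ points to $v$, then $\boldsymbol{xwy}$ points to the child of $v$ whose midpoint is nearest to the frequency of ones in $\boldsymbol y$ (the left one in case of a tie). If $\boldsymbol y$ has distribution $P_{q_c}$, Chebyshev's inequality and (a) show that a child other than $c$ is selected with probability at most $Z^{-4}$. Hence
$$Q_v(\boldsymbol x\text{ does not point to }v)\le Z^{-3}. \tag{8}$$

*Step 1: complexity defines a semimeasure on the tree.* For $v$ at level $i$ put
$$R(v)=\mathbf E_{Q_v}(\mathcal K-B_v),\qquad \mu(v)=\exp\big(-R(v)/\kappa-i/Z\big).$$
The function $\mu$ equals 1 at the root and is semicomputable from below uniformly in $\ell$.

Let $v$ be a non-leaf node. Draw a child $c$ with probability proportional to $e^{-R(c)/\kappa}$, and then draw $\boldsymbol{xwy}$ from $Q_c$. The string $\boldsymbol x$ has distribution $Q_v$ and is independent of $(c,\boldsymbol w,\boldsymbol y)$. For each bit of $\boldsymbol{wy}$, the probability $q$ of a one given the preceding bits lies in $J_v$. By (3) and (b), the conditional expectation of the corresponding increment of $\mathcal K$ is at least $\kappa h(q)+a_v[q]-Z^{-19}\Delta_i^2$. Summing over the $\ell+n_i$ bits, we get
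$$\mathbf E\big(\mathcal K(\boldsymbol{xwy})-\mathcal K(\boldsymbol x)\big)\ge\kappa\operatorname{Ent}(\boldsymbol{wy})+\mathbf E\,a_v(\boldsymbol{wy})-3Z^{-9}.$$
On the other hand,
$$\mathbf E\big(B_c(\boldsymbol{xwy})-B_v(\boldsymbol x)\big)=\kappa\operatorname{Ent}(\boldsymbol{wy}\mid c)+\mathbf E\,a_v(\boldsymbol{wy}).$$
The two entropies differ by $\operatorname{Ent}(c)-\operatorname{Ent}(c\mid\boldsymbol{wy})$. Fano's inequality gives $\operatorname{Ent}(c\mid\boldsymbol{wy})\le h(Z^{-4})+Z^{-4}\ln Z$. Therefore, for large $\ell$,
$$-\kappa\ln\sum_c e^{-R(c)/\kappa}=\mathbf E\,R(c)-\kappa\operatorname{Ent}(c)\ge R(v)-\kappa/Z .$$
Thus $\mu$ is a semimeasure. Run the algorithm of Lemma 9 on it.

*Step 2: an upper bound at all marked nodes.* Put $\rho_i=\kappa\ln(4/u_i)>0$. If $\boldsymbol x$ points to a marked node $v$ at level $i$ and $\boldsymbol w\in\mathbb B^\ell\cup\{\Lambda\}$, let
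$$F(\boldsymbol{xw})=B_v(\boldsymbol x)+\rho_i+\mathcal K(\boldsymbol w).$$
Let $F=+\infty$ on the other strings of length at most $t_Z+\ell$. This function is semicomputable from above uniformly in $\ell$.

We build a plan $L\le F$ level by level. We maintain the inequality
$$L(\boldsymbol x)\le B_v(\boldsymbol x)+\kappa\ln\frac4{A(v)}\qquad\text{whenever $\boldsymbol x$ points to a marked $v$.} \tag{9}$$
It holds at the root, and it implies $L(\boldsymbol x)\le F(\boldsymbol x)$ because $A(v)\ge u_i$.

Suppose that (9) holds for $\boldsymbol x$. There is a plan $L'$ such that, for all $\boldsymbol w\in\mathbb B^\ell$,
$$L'(\boldsymbol w)\le\mathcal K(\boldsymbol w)+\kappa\ln\frac{A(v)}{u_i},\qquad L'(\boldsymbol w)\le\sigma_v^{q_v}(\boldsymbol w)+\kappa\ln\frac{A(v)}{W(v)}; \tag{10}$$
the second condition is void if $W(v)=0$. Indeed, in case (5) both additive terms are at least $\kappa\ln D\ge(\ln2)/\eta$, so we may mix the plans $\mathcal K$ and $\sigma_v^{q_v}(\cdot)$ by (1). In case (6) we take $L'=\sigma_v^{q_v}(\cdot)$ and use (7) together with $\kappa\ln(T-1)\ge C_0\ell$. Put $L(\boldsymbol{xw})=L(\boldsymbol x)+L'(\boldsymbol w)$ for $|\boldsymbol w|\le\ell$. The first inequality in (10) gives $L(\boldsymbol{xw})\le F(\boldsymbol{xw})$.

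If $v$ has marked children, continue for the next $n_i$ bits by adding
$$L''(\boldsymbol y)=a_v(\boldsymbol y)-\kappa\ln\sum_{c\text{ marked}}\frac{A(c)}{W(v)}P_{q_c}(\boldsymbol y).$$
The increments of $L''$ have the form $\sigma_v^q$, where $q$ is a weighted mean of the $q_c$. So $L''$ is a plan by (a) and (c). For each marked child $c$ we have $L''(\boldsymbol y)\le\sigma_v^{q_c}(\boldsymbol y)+\kappa\ln(W(v)/A(c))$. With the second inequality in (10), this gives (9) at the next level. Wherever $L$ has not been defined, $F$ is infinite and we continue $L$ arbitrarily.

By Lemma 3 there is a constant $C$ such that
$$\mathcal K\le F+C\ln\ell . \tag{11}$$

*Step 3: the bound is nearly attained at $T$ nodes.* Let $v$, at level $i$, be one of the nodes of Lemma 9(ii). The inequality $\mu(v)\le2Du_i$ implies $R(v)\ge\rho_i-O(1)$. Consider
$$Y(\boldsymbol x)=B_v(\boldsymbol x)+\rho_i+C\ln\ell-\mathcal K(\boldsymbol x),\qquad\boldsymbol x\in\mathbb B^{t_i}.$$
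Then $\mathbf E_{Q_v}Y\le O(\ln\ell)$. By (11), $Y(\boldsymbol x)\ge0$ if $\boldsymbol x$ points to $v$.

For all other $\boldsymbol x$ we still have $Y(\boldsymbol x)\ge-O(Z\ln Z)$. Indeed, $B_v$ is the restriction of a plan computable from $(\ell,v)$. If these pairs are listed in order of $\ell$, the number of ours is at most $\ell Z^{Z+1}$, and Proposition 1 gives $\mathcal K\le B_v+O(Z\ln Z)$.

Together with (8), these estimates give $\mathbf E_{Q_v}\max(Y,0)=O(\ln\ell)$. Hence, except with $Q_v$-probability $O(\ell^{-1/2}\ln\ell)$, the string $\boldsymbol x$ points to $v$ and $Y(\boldsymbol x)\le\sqrt\ell$. Every such string is an $\ell$-restart, since (11) says that
$$\mathcal K(\boldsymbol{xw})\le\mathcal K(\boldsymbol x)+Y(\boldsymbol x)+\mathcal K(\boldsymbol w)\qquad\text{for all }\boldsymbol w\in\mathbb B^\ell .$$

*Step 4: passing to one coin.* Let $p$ be the midpoint of the interval of the deepest of the $T$ nodes. Then $p$ belongs to the intervals of all its ancestors. For each of the $T$ nodes $v$, the divergence between $P_p$ and $Q_v$ on $\mathbb B^{t_i}$ is
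$$O\Big(\sum_{j<i}\big(\ell\Delta_j^2+n_j\Delta_{j+1}^2\big)\Big)=O(Z^{-9}).$$
By Pinsker's inequality, the $P_p$-probability that $\xi^{t_i}$ is not an $\ell$-restart is $O(\ell^{-1/2}\ln\ell)$, which is less than $\ell^{-1/3}$ for large $\ell$. The $T$ times $t_i$ are at least $\ell$, and any two are at least $\ell$ apart. So $p$ is $(\tau,\ell)$-rich. □

## 5 Limits of Reconstruction

We now show that $\ln\ln n$ in Theorem 4 cannot be replaced by a function of faster growth, however the coin is chosen.

**Theorem 10** *Let $p\in(0,1)$. If the entropies of two games coincide and are three times continuously differentiable on a neighbourhood of $p$, then*
$$|\mathcal K^1(\xi^n)-\mathcal K^2(\xi^n)|=O(\ln\ln n)\qquad P_p\text{-a.s.}$$

PROOF. Take a closed rational interval $I\ni p$ inside the open neighbourhood. Write $H$ and $s^q$ for the common entropy and tangents there. The function $k(q)=-q(1-q)H''(q)$ is non-negative and Lipschitz on $I$. It is computable, because $H$ is computable and $H'''$ is bounded near $I$.

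For a large integer $j$ put $N=4^j$. Divide $I$ into $j^2$ equal closed *zones*, and each zone into $2^j$ equal closed *cells*. For a zone $J$ compute a rational $\kappa>0$ such that $\kappa-2/j\le k\le\kappa$ on $J$.

Given an integer $\rho\ge0$, call a cell *$\rho$-cheap* if it contains a *witness* $\theta$ such that
$$P_\theta\big(\exists n\in[N/4,N]:\ \mathcal K^2(\xi^n)<s^\theta(\xi^n)+\rho\big)>j^{-2}. \tag{12}$$
This is an open condition on $\theta$, so witnesses may be taken rational. Hence the $\rho$-cheap cells can be enumerated uniformly in $j$ and $\rho$.

*Step 1: there are few cheap cells.* We claim that if $J$ contains $m\ge1$ cells that are $\rho$-cheap, then
$$\kappa\ln m\le\rho+C\ln j, \tag{13}$$
where the integer $C$ does not depend on $j$, $J$, or $\rho$.

Put $\kappa'=\kappa-3/j$. Since $m\le2^j$, it suffices to bound $\kappa'\ln m$, and we may assume $\kappa'>0$. Select $m'\ge m/O(j^5)$ witnesses that are at least $j^32^{-j}$ apart. Draw $\theta$ uniformly from them and $\xi$ from $P_\theta$, and let $P$ be the marginal distribution of $\xi$. We check that, except with probability $O(j^{-3})$, the following inequalities hold on $\xi^n$ for all $n\ge N/4$:
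$$\mathcal K^2\ge L_P-O(\ln j),\qquad L_P-s^\theta\ge\kappa'\ln\frac{P_\theta}{P}-3\ln j,\qquad\frac{P_\theta}{P}\ge\frac{m'}2. \tag{14}$$

The first inequality follows from Lemma 2(ii).

For the second, put $\Phi=H-\kappa'h$, so that $4/j\le-\Phi''\le O(1/j)$ on $J$. Let $q\in J$ be the current conditional probability of a one under $P$, and let $b$ be the next bit. The increment $X$ of $L_P-s^\theta-\kappa'\ln(P_\theta/P)$ is the value at $b$ of the tangent to $\Phi$ at $q$, minus that of the tangent at $\theta$. Thus $|X|=O(|q-\theta|/j)$, while the conditional $P_\theta$-expectation of $X$ is at least $2(q-\theta)^2/j$. For large $j$, the conditional expectation of $e^{-X}\le1-X+X^2$ is therefore at most 1. The maximal inequality for supermartingales gives the second inequality.

For the third, estimate $\theta$ by the selected witness nearest to the frequency of ones in $\xi^{N/4}$. By Chebyshev's inequality the estimate is wrong with probability at most $4j^{-6}$. The posterior probability that it is wrong is a martingale for $n\ge N/4$, and so stays below $1/2$ except with probability $8j^{-6}$. It remains to note that the posterior probability of $\theta$ is $P_\theta/(m'P)$.

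For large $j$, the event in (12) must intersect the event (14). This gives $\kappa'\ln(m'/2)\le\rho+O(\ln j)$, and (13) follows.

*Step 2: cheap cells can be mixed in the first game.* For any $\theta_1,\dots,\theta_m\in J$, the function
$$-\kappa\ln\Big(\frac1m\sum_i\exp\big(-s^{\theta_i}(\boldsymbol x)/\kappa\big)\Big) \tag{15}$$
is a plan for $\mathfrak G_1$. This is a local form of the curvature criterion for mixability (cf. [HKW98]), and we verify it directly.

The increments of (15) have the form $s_b=-\kappa\ln\sum_i\pi_i\exp(-s_b^{\theta_i}/\kappa)$ for a probability vector $\pi$. Let $H_0(q)=\min_{\theta\in J}s^\theta[q]$. This function equals $H$ on $J$ and follows the end tangents outside $J$. So $H_0\ge H_1$, and $\kappa h-H_0$ is concave on $[0,1]$ because $k\le\kappa$ on $J$.

Draw a bit $b$ with bias $q$, and then draw $i$ with probability $\Pr(i\mid b)=\pi_i\exp((s_b-s_b^{\theta_i})/\kappa)$. Put $q_i=\Pr(b=1\mid i)$. We have $s_b=s_b^{\theta_i}+\kappa\ln(\Pr(i\mid b)/\pi_i)$, and the expectation of the logarithm is at least the mutual information of $i$ and $b$. Hence
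$$s[q]\ge\mathbf E\,H_0(q_i)+\kappa\big(h(q)-\mathbf E\,h(q_i)\big)\ge H_0(q)\ge H_1(q),$$
and $s\in S_1$ by (3).

Now take for $\theta_i$ the centres of the $\rho$-cheap cells of $J$. By (13), the plan (15) is at most $\min_is^{\theta_i}(\boldsymbol x)+\rho+C\ln j$. This bound, read as $+\infty$ if there are no cheap cells, is semicomputable from above uniformly in $(j,J,\rho)$. Lemma 3 shows that the centre $\theta$ of every $\rho$-cheap cell satisfies
$$\mathcal K^1(\boldsymbol x)\le s^\theta(\boldsymbol x)+\rho+O(\ln(j+\rho)),\qquad|\boldsymbol x|\le N. \tag{16}$$

*Step 3: the cell of $p$.* For each $j$ choose a cell containing $p$. Let $\theta_j$ be its centre and $\rho_j$ the least $\rho$ for which it is $\rho$-cheap. Proposition 1 gives $\mathcal K^2\le s^{\theta_j}(\cdot)+O(j)$, so $\rho_j=O(j)$.

Almost surely, for all large $j$ and all $n\in[4^{j-1},4^j]$,
$$\mathcal K^2(\xi^n)\ge s^p(\xi^n)+\rho_j-O(1). \tag{17}$$
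For those $j$ with $\rho_j=0$ this follows from Lemma 2(ii). For the others, $p$ is not a witness for $\rho_j-1$, and we apply the Borel–Cantelli lemma.

Since $|\theta_j-p|\le j^{-2}2^{-j}$, the law of the iterated logarithm shows that almost surely, in the same range of $n$,
$$s^{\theta_j}(\xi^n)-s^p(\xi^n)=O\big(n|\theta_j-p|^2+|\sharp_1\xi^n-np|\,|\theta_j-p|\big)=O(1).$$
Combining this with (16) and (17), we obtain $\mathcal K^1(\xi^n)\le\mathcal K^2(\xi^n)+O(\ln\ln n)$. Exchanging the games completes the proof. □

For every $p$ the theorem applies to some games with $S_1\ne S_2$. Take the square loss $(\omega-\gamma)^2$ with $\Gamma=[0,1]$ and with $\Gamma=[\delta,1-\delta]$, where $\delta>0$ is rational and $\delta<p<1-\delta$. The second game is mixable, since its set of superpredictions is the intersection of that of the first with $\{s_0,s_1\ge\delta^2\}$.

The same pairs of games show that Theorem 4 needs a special coin. By the next proposition, the biases for which its conclusion holds are all non-computable and form a set of Lebesgue measure zero.

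**Proposition 11 (cf. [Vov15])** *Let $H_1=H_2$ on an open interval $U\subseteq(0,1)$. Then $\mathcal K^1(\xi^n)-\mathcal K^2(\xi^n)$ is $P_p$-a.s. bounded for every computable $p\in U$ and for almost every $p\in U$. If the entropies are affine on $U$, this holds for all $p\in U$.*

PROOF. Let $P$ be either $P_p$ with a computable $p\in U$, or the uniform mixture of the measures $P_p$ over a closed rational subinterval of $U$. Its conditional probabilities are computable and lie in $U$. So $L_P$ is the same computable plan in both games, and $\mathcal K^i\le L_P+O(1)$. By Lemma 2(ii), $\mathcal K^i-L_P$ is $P$-a.s. bounded below. For the mixture it remains to apply Fubini's theorem. In the affine case $s^p$ does not depend on $p\in U$, so $L_{P_p}$ is computable for every $p\in U$ and the same argument works. □

For smooth games and a generic coin we get a complete list of possibilities.

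**Corollary 12** *Let $p\in\mathcal P$, and let $H_1$ and $H_2$ be three times continuously differentiable on $(0,1)$. Put $E_n=|\mathcal K^1(\xi^n)-\mathcal K^2(\xi^n)|$. The following holds $P_p$-a.s.*

*(i) If $H_1(p)\ne H_2(p)$, then $E_n/n$ tends to a positive limit.*

*(ii) If $H_1(p)=H_2(p)$, $H_1''(p)<0$, and $S_1\ne S_2$, then*
$$0<\limsup_{n\to\infty}\frac{E_n}{\ln\ln n}<+\infty .$$

*(iii) In all other cases $E_n$ is bounded.*

PROOF. Part (i) follows from (2). If $H_1(p)=H_2(p)$, the entropies coincide near $p$ by the choice of $\mathcal P$. So (ii) follows from Theorems 4 and 10. In (iii), either $S_1=S_2$ or $H_1''(p)=0$. In the latter case $H_1''$ vanishes near $p$, again by the choice of $\mathcal P$, and Proposition 11 applies. □

We do not know whether smoothness can be dropped from Theorem 10. Nor do we know whether the expectations $\mathbf E\,\mathcal K(\xi^n)$ for a single coin, as opposed to its trajectories, can determine the game.

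## Appendix A: Intervals of Almost Constant Curvature

The idea, familiar from the affine approximation of Lipschitz functions [BJL+99], is to look where the slope of $H'$ is almost extremal.

PROOF of Lemma 8. Put $\varepsilon=Z^{-20}$. The constants in $O(\cdot)$ depend only on the game, $\gamma$, and $\delta$. By continuity we may assume that $I$ is rational. The quantity $g(J)|J|$ is additive over adjacent intervals. So, for large $Z$, there is a rational subinterval of $I$ with length between $\varepsilon/2$ and $\varepsilon$ and mean curvature greater than $\gamma$. Start from this subinterval.

As long as the current interval $J$ contains a rational interval $J'$ with $|J'|\ge\varepsilon Z^{-10Z}|J|$ and $g(J')>(1+\varepsilon)g(J)$, pass to $J'$. Since $g$ is bounded on $[\delta,1-\delta]$, this stops after $O(1/\varepsilon)$ steps. Assign the final interval $J_o$ to the root $o$. Its length $\Delta_0$ is at most $\varepsilon$, and $\ln(1/\Delta_0)=O(Z^{21}\ln Z)$, as required.

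Put $\bar g=(1+\varepsilon)g(J_o)$, and call $d(J)=\bar g-g(J)$ the *defect* of $J$. Then $d(J_o)\le\varepsilon\bar g$. By the stopping rule and continuity, $d(J)\ge0$ for all $J\subseteq J_o$ of length at least $\varepsilon\Delta_Z$.

Suppose that $J_v$ has been chosen at level $i<Z$. Divide it into $Z^{10}$ equal parts. Their defects are non-negative and have mean $d(J_v)$. By Markov's inequality, at least $Z^{10}/(Z+1)\ge(Z+1)Z^7$ parts have defect at most $(1+1/Z)d(J_v)$. Number these parts from left to right, and assign those numbered $Z^7,2Z^7,\dots,Z\cdot Z^7$ to the children of $v$. This gives (a). Moreover, every node satisfies
$$d(J_v)\le(1+1/Z)^Z\varepsilon\bar g=O(\varepsilon).$$

Write $J_v=[\alpha,\alpha+\Delta_i]$ and consider
$$\psi(q)=H'(q)-H'(\alpha)+\bar g\,(q-\alpha)=d([\alpha,q])\,(q-\alpha).$$
If $q$ is at distance at least $\varepsilon\Delta_i$ from both ends of $J_v$, the defects of both pieces of $J_v$ are non-negative. Hence $0\le\psi(q)\le d(J_v)\Delta_i$. Since $\psi$ is Lipschitz with constant $O(1)$, we get $\psi=O(\varepsilon\Delta_i)$ on the whole of $J_v$.

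Choose a rational $\kappa$ within $\varepsilon$ of $\bar g\,q_o(1-q_o)$. For large $Z$ it lies between $\kappa_0=\gamma\delta/4$ and any fixed rational $\kappa_1\ge1/(\eta\delta)$. As $\Delta_0\le\varepsilon$, we have $-\kappa h''=\bar g+O(\varepsilon)$ on $J_o$. So $(H-\kappa h)'$ varies by $O(\varepsilon\Delta_i)$ on $J_v$, and $H-\kappa h$ is within $O(\varepsilon\Delta_i^2)$ of an affine function there. Raising this affine function by $Z^{-19}\Delta_i^2/2$ and approximating its coefficients by rationals, we obtain $a_v$ satisfying (b).

Property (c) follows from (b). For $q$ in the core of $J_v$, the function
$$r\mapsto\sigma_v^q[r]-H(r)=\kappa\operatorname{KL}(r\|q)+\big(\kappa h(r)+a_v[r]-H(r)\big)$$
is convex on $(0,1)$ and positive on $J_v$. At $r=q$ it is less than $Z^{-19}\Delta_i^2$. At both ends of $J_v$ it is at least $\kappa Z^{-6}\Delta_i^2/2$ by Pinsker's inequality, and this is larger for large $Z$. By convexity the function is positive outside $J_v$ as well, and (3) gives $\sigma_v^q\in S$.

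Finally, the bounds on $\kappa$ and $\Delta_0$ and properties (a) and (b) are semidecidable conditions on finitely many rationals, because $H$ is computable. We have shown that they can be met, so exhaustive search finds the required data. □

## Appendix B: The Marking Algorithm

PROOF of Lemma 9. We describe a recursive procedure $\mathrm{Visit}(v,j)$. Its aim is to find $j$ nodes of small $\mu$ on a branch starting at $v$. If it fails, it will have forced $\mu(v)$ to be large. Let $i$ be the level of $v$.

```
Visit(v, j):
   mark v
   if j = 0, wait forever
   if v is a leaf, return
   first phase:
      repeat call Visit(c, j-1) for an unmarked child c of v
      until W(v) >= u_i
   second phase:
      repeat call Visit(c, j) for an unmarked child c of v
      until W(v) >= (T-1) u_i
   return
```

At each moment the weight of a marked node $v$ is $2Du_i$ if its second phase has not begun, and $\max\{W(v),(T-1)u_i\}$ otherwise.

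The semimeasure $\mu$ is enumerated in parallel. Suppose that a call at a node $v$ other than the root is in its first phase and the enumeration shows $\mu(v)>2Du_i$. Then the call is *interrupted*: all running calls below it are cancelled, and it returns at once. Marks are never removed. The algorithm consists in running $\mathrm{Visit}(o,T+1)$ at the root $o$.

*The weights.* We show by induction from the leaves that a node at level $i$ never weighs more than $Tu_i$. Its children weigh at most $Tu_{i+1}=u_i$, and the weight of a child does not change after its call returns. So $W(v)<2u_i$ until the second phase begins. Every call of the second phase is made when $W(v)<(T-1)u_i$, and so $W(v)<Tu_i$ at all times. This completes the induction. It also proves (i), since $Tu_0=4$.

Every marked child weighs at least $2u_{i+1}=2u_i/T$. Hence fewer than $T^2/2$ children of a node are ever marked, and an unmarked child is always available.

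*What a return implies.* Let $f(i,j)$ be the probability of at least $j$ successes in $Z-i$ independent trials with success probability $1/T$. We claim that if $\mathrm{Visit}(v,j)$ returns, as opposed to being cancelled or running forever, then
$$\mu(v)\ge f(i,j)A(v). \tag{18}$$

We use induction from the leaves. A call with $j=0$ never returns. At a leaf with $j>0$ we have $f(Z,j)=0$. After an interruption we have $\mu(v)>2Du_i=A(v)$.

In the remaining case both phases have been completed, all calls at the children have returned, and $A(v)=W(v)<Tu_i$. The children visited in the first phase have total weight at least $u_i$, which is at least a fraction $1/T$ of $W(v)$. Since $f(i+1,j-1)\ge f(i+1,j)$, we obtain
$$\mu(v)\ge\sum_c\mu(c)\ge\Big(\frac1Tf(i+1,j-1)+\Big(1-\frac1T\Big)f(i+1,j)\Big)W(v)=f(i,j)A(v).$$

*The branch.* The number of successes in $Z=2T^2$ trials has mean $2T$ and variance at most $2T$. Chebyshev's inequality gives $f(0,T+1)\ge1-2/T\ge1/2$. The call at the root cannot be interrupted. If it returned, (18) would give
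$$\mu(o)\ge\tfrac12(T-1)u_0=\frac{2(T-1)}T>1,$$
which is impossible.

The tree is finite, so only finitely many calls, returns, and interruptions occur. From some moment on, the running calls therefore form a fixed chain, which starts at the root with $j=T+1$ and ends in a waiting call with $j=0$. Along this chain $j$ drops by one exactly at the calls that are in their first phase. There are $T+1$ such calls, and at least $T$ of them are not at the root. They are never interrupted, so their nodes satisfy $\mu(v)\le2Du_i$. This proves (ii). □
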